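# Convergence Rates of Random Pole Sampling for Parsimonious Model Identification

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The randomized Frank–Wolfe method of Yılmaz, Bekiroglu, Lagoa, and Sznaier identifies a stable linear system by testing random poles from a disc. Its $O(1/k)$ guarantee requires a growing number of poles per iteration, but it is run with a fixed number $m$. We show that, for all data, its expected optimization error is then $O(1/k+(mk)^{-2/5})$. Suppose further that the optimum is a nondegenerate combination of at least two atoms, none of which is the starting point. The error is then almost surely asymptotic to $(\Lambda mk)^{-2/5}$ if an optimal pole lies on the boundary of the disc, and to $(\Lambda mk)^{-1/2}$ otherwise. The constant $\Lambda$ is deterministic and independent of $m$ and of the starting point. Under the same assumptions, we find the order of the error for every prescribed sequence of batch sizes. Drawing the poles by projection from a sphere raises the exponent guaranteed for all data from $2/5$ to $1/2$. For long enough records with an invertible input matrix, no fixed sampling law has a better worst-case exponent.**

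*Index Terms*—**Atomic norm, convergence rate, Frank–Wolfe, identification, random search.**

## I. Introduction

Atomic norm identification fits a stable model by convex optimization over a continuum of elementary systems. Yılmaz *et al.* [1] avoid gridding this continuum. At each iteration they draw a few poles uniformly from a disc, select the best associated atom, and perform an exact line search. They report that a fixed number of poles works well, although their rate theorem does not cover that case. This raises three questions: i) how fast the method converges as it is actually run, ii) whether varying the batch size helps, and iii) whether the uniform law is the right one.

### A. Previous Work

Single-pole atoms were introduced in identification in [2]. Random pole sampling was proposed in [1] and remains in use [3]. The $O(1/k)$ bound in [1, Th. 2] follows the inexact-oracle analysis of [4]. It asks for a pole within distance of order $1/k$ of the best one. This takes on the order of $k^2$ poles at iteration $k$, and $\varepsilon^{-3}$ poles in total for accuracy $\varepsilon$. For fixed batches, [1, Lemma 1] states convergence without a rate.

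The closest general results are upper bounds. Kerdreux *et al.* [5] prove the rate $O(1/(\pi k))$ when each atom enters the sample with probability $\pi>0$. For random poles, $\pi=0$. Xu and Xu [6] treat continuous dictionaries in the orthogonal greedy algorithm, with batches that grow with the target accuracy. The lower bound of Canon and Cullum [7], and recent ones such as [8], concern exact linear oracles.

In this paper, we determine the rate with a random oracle. Uniform sampling reaches expected accuracy $\varepsilon$ with $O(\varepsilon^{-5/2})$ poles for all data, and a different law needs $O(\varepsilon^{-2})$. For nondegenerate data, started away from the optimal atoms, we obtain two-sided bounds for every batch schedule and an almost sure limit for fixed batches. The main step shows that the rescaled algorithm behaves like a random product of projections onto half-spaces.

Our lower bound uses the comparison of step sizes with their squares from [7]. Lemma 9 is a perturbed relative of the perceptron boundedness theorem [9] and of finite-length results for relaxed projections [10]. Our regularity assumption is modeled on the nondegenerate certificates of [11].

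## II. Preliminaries

### A. Notation

$\mathbb D_\rho$ is the closed disc of radius $\rho\in(0,1)$, $\mathrm i$ is the imaginary unit, and $t_+=\max(t,0)$. Vector norms are Euclidean. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if the ratio stays between positive constants. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the problem data and the sampling law.

### B. Atoms and Algorithm

Fix a horizon $N\ge2$, and put $\phi(p)=[0,1,p,\dots,p^{N-2}]^T$ and $\psi(p)=[1,p,\dots,p^{N-1}]^T$. In [1], each pole atom is scaled so that its $N\times N$ Hankel matrix has nuclear norm one. Since $\mathbf a\mathbf b^T+\mathbf b\mathbf a^T$ has nuclear norm $2\|\mathbf a\|\|\mathbf b\|$, this rule gives, up to sign, the impulse responses

$$
\mathbf a^c(p)=\frac{\Re\phi(p)}{w_c(p)},\qquad 
\mathbf a^s(p)=\frac{\Im\phi(p)/\Im p}{w_s(p)},\qquad 
\mathbf a^0=[1,0,\dots,0]^T,
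$$

where $\mathbf a^0$ is the feedthrough and

$$
w_c=\|\Re\psi+\Im\psi\|\,\|\Re\psi-\Im\psi\|\ge1,\qquad w_s=2\|\Re\psi\|\,\|\Im\psi/\Im p\|\ge2 .
$$

These maps are smooth on $\mathbb D_\rho$ and invariant under conjugation. At real $p$, $\mathbf a^c$ is the first-order atom, and $\mathbf a^s$ is a double-pole limit that closes the dictionary.

Let $\mathbf T$ be the Toeplitz matrix of the input, with rows deleted for missing samples. Let $\mathbf y$ be the measured output and $\tau>0$ the atomic norm bound. We work with outputs. The six maps $\pm\tau\mathbf T\mathbf a^c$, $\pm\tau\mathbf T\mathbf a^s$, $\pm\tau\mathbf T\mathbf a^0$ on $\mathbb D_\rho$ are called *branches*, and the last two are the *constant* branches. Their values are the *atoms*, and $\mathcal K$ is the convex hull of the atoms. Up to a factor of two, problem (7) of [1] is

$$
\min_{\mathbf x\in\mathcal K}\ f(\mathbf x)=\tfrac12\|\mathbf x-\mathbf y\|^2 . \tag{1}
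$$

Its solution $\mathbf x^*$ is unique. The *gap* of an atom $\mathbf a$ at $\mathbf x$ is $g(\mathbf a)=\langle\mathbf y-\mathbf x,\mathbf a-\mathbf x\rangle$.

---

**Algorithm 1** (from [1], with a general sampling law $\nu$).

1. Start from an atom $\mathbf x_0$, and repeat the following for $k=0,1,\dots$
2. Draw $m_k\ge1$ poles independently from $\nu$.
3. Among the atoms at these poles, let $\mathbf a_k$ have the largest gap at $\mathbf x_k$.
4. Set $\mathbf x_{k+1}=\mathbf x_k+\gamma_k(\mathbf a_k-\mathbf x_k)$, where $\gamma_k\in[0,1]$ minimizes $f$.

---

### C. Problem Statement

*Problem 1:* Given

1) data $(\mathbf T,\mathbf y,\tau,\rho)$;
2) a deterministic schedule $(m_k)$, with totals $n_k=\sum_{j<k}m_j$; and
3) a sampling law $\nu$,

find the decay of the optimization error $h_k=f(\mathbf x_k)-f(\mathbf x^*)$.

Except in Theorem 7, $\nu$ is one of two laws. The *uniform* law on $\mathbb D_\rho$ is the one used in [1]. The *spherical* law is that of $\rho(Z_1+\mathrm iZ_2)$, with $Z$ uniform on the unit sphere of $\mathbb R^3$. Its density is proportional to the classical Chebyshev weight $(\rho^2-|p|^2)^{-1/2}$.

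## III. Regular Data

### A. Depth and Contacts

Define the *depth* $D(\mathbf x)=\langle\mathbf x^*-\mathbf y,\mathbf x-\mathbf x^*\rangle$. It is affine and nonnegative on $\mathcal K$, and

$$
f(\mathbf x)-f(\mathbf x^*)=D(\mathbf x)+\tfrac12\|\mathbf x-\mathbf x^*\|^2. \tag{2}
$$

A *contact* is a branch together with a pole, $\Im p\ge0$, at which the depth is zero. A constant branch is counted once and has no pole. The optimum is always a convex combination of contact atoms.

*Definition 1:* The data are *regular* if the following hold.

1) There are finitely many contacts, $r\ge2$ in number. Their atoms $\mathbf b_1,\dots,\mathbf b_r$ are affinely independent, and $\mathbf x^*=\sum\lambda_i\mathbf b_i$ with $\sum\lambda_i=1$ and all $\lambda_i>0$.
2) The contact poles $p_i$ are distinct, and each is a nondegenerate minimum of the depth on its branch. For $|p_i|<\rho$, this means a positive definite Hessian. For $|p_i|=\rho$, it means a nonzero radial derivative and a positive second derivative along the circle.

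For regular data, at most one constant branch is a contact. Otherwise $D(0)=0$, and the symmetry of $\mathcal K$ would force $D=0$ on $\mathcal K$.

An atom $\mathbf a$ has *class* $i$ if $\mathbf b_i$ is its nearest contact atom, with ties broken arbitrarily. We then write $\xi=\mathbf a-\mathbf b_i$. For a nonconstant contact and small $t$, let $U_i(t)$ be the set of poles that carry a class $i$ atom of depth at most $t$. By compactness, it shrinks to $\{p_i,\bar p_i\}$ as $t\to0$. We have

$$
\|\xi\|^2\le CD(\mathbf a),\qquad \nu(U_i(t))\sim\kappa_it^{\beta_i},\qquad \Big\|\int_{U_i(t)}\xi\,d\nu\Big\|\le Ct^{\beta_i+1}, \tag{3}
$$

with $\kappa_i>0$. Here $\beta_i=3/2$ if $\nu$ is uniform and $|p_i|=\rho$, and $\beta_i=1$ otherwise.

To verify (3), use the Morse lemma to write the depth as $z_1^2+z_2^2$ near an interior contact. Near a boundary contact, write it as $z_1^2+z_2$ with $z_2\ge0$. For the spherical law, lift to the sphere, where both kinds of contact become nondegenerate interior minima. In each case the density is smooth and positive, and the terms of order $\sqrt t$ in $\xi$ cancel in the integral by symmetry.

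Put $\beta_i=0$ for a constant contact, and let $\beta=\max_i\beta_i$. Thus $\beta=3/2$ when sampling is uniform and some optimal pole has modulus $\rho$. In all other cases $\beta=1$.

### B. Occurrence of Regular Data

*Proposition 2:* Let $\mathbf T$ be invertible.

1) The regular outputs $\mathbf y$ form an open set, on which $\beta$ is locally constant.
2) Apart from a Lebesgue null set, every $\mathbf y$ that has $r$ contacts with distinct poles, $2\le r\le(N-1)/6$, is regular.
3) There are $N_0$ and a nonempty open set $\mathcal O$ in the open upper half-disc, both depending only on $\rho$, with the following property. If $N\ge N_0$, $p_1\in\mathcal O$, and $0<\lambda<1$, then
$$\mathbf x^*=\tau\mathbf T\big(\lambda\mathbf a^c(p_1)+(1-\lambda)\mathbf a^c(\mathrm i\rho)\big)$$
is the optimum for regular outputs arbitrarily close to $\mathbf x^*$, with exactly these two contacts.

*Proof:* See Appendix A-F.

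In particular, $\beta=3/2$ occurs on an open set of records that contains fourth-order plants observed with arbitrarily small noise.

## IV. Convergence Rates

For $b>0$ and $k\ge1$, let $\eta_k(b)\in(0,1]$ be the solution of

$$
\Psi_k(\eta)\doteq\eta\sum_{j<k}\min(1,m_j\eta^b)=1 . \tag{4}
$$

We always have $\eta_k(b)\ge n_k^{-1/(1+b)}$. If $m_k=m$ is constant, then

$$
\eta_k(b)=\max\{1/k,\ (mk)^{-1/(1+b)}\}.
$$

Let $R$ bound $\|\mathbf y\|$, the branches, and their first two derivatives with respect to $p/\rho$. The entries of $\phi$, $\psi$, and their difference quotients decay geometrically, together with their derivatives. Hence one may take $R=\max(\|\mathbf y\|,C_\rho\tau\|\mathbf T\|)$ with $C_\rho$ independent of $N$.

*Theorem 3:* For all data, starting atoms, and schedules, $h_k\to0$ almost surely and

$$
\mathbf E h_k\le CR^2\eta_k(b),
$$

where $C$ is absolute, $b=3/2$ for the uniform law, and $b=1$ for the spherical law.

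*Proof:* See Appendix A-A.

For regular data, the same quantity bounds the error from below at every late iteration.

*Theorem 4:* Let the data be regular, and suppose that $\mathbf x_0$ is not a contact atom. There are $c,C>0$, independent of the schedule and of $\mathbf x_0$, such that almost surely

$$
c\,\eta_k(\beta)\le h_k\le C\,\eta_k(\beta)\qquad\text{for all large }k .
$$

*Proof:* See Appendix A-C.

When $\beta=3/2$, no schedule therefore improves on $n_k^{-2/5}$, and one pole per iteration attains this order. Moreover, by (4), a nondecreasing schedule gives $h_k=O(1/k)$ if and only if $\liminf m_k/k^\beta>0$.

Our main result is that, for fixed batches, the randomness disappears from the leading term.

*Theorem 5:* Let the data be regular, suppose that $\mathbf x_0$ is not a contact atom, and let $m_k=m$. There is a deterministic $\Lambda\in(0,\infty)$, independent of $m$ and $\mathbf x_0$, such that almost surely

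$$
h_k\sim(\Lambda mk)^{-1/(1+\beta)}\qquad\text{and}\qquad \|\mathbf x_k-\mathbf x^*\|^2=o(h_k).
$$

*Proof:* See Appendix A-D.

The number of iterations needed for accuracy $\varepsilon$ is thus asymptotic to $1/(\Lambda m\varepsilon^{1+\beta})$. Doubling the batch halves it. A similar pattern was observed for a finite dictionary in [1, Table I].

*Remark 6:* Under the assumptions of Theorem 4, the model accumulated by the algorithm eventually has at least $c/h_k$ distinct poles, by part 2 of Lemma 10. The lower bounds are specific to Algorithm 1. Indeed, replace each $\mathbf b_i$ in $\sum\lambda_i\mathbf b_i$ by the least deep class $i$ atom among $n$ draws. By (2) and (3), the resulting error is $O(n^{-1/\beta})$ in probability.

## V. Choice of the Sampling Law

By Theorem 3, the spherical law with a fixed batch gives $\mathbf Eh_k=O(n_k^{-1/2})$ for all data. Only step 2 of the algorithm changes. No other law guarantees a better exponent, including laws with mass on the circle or on the real axis.

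*Theorem 7:* Let $N\ge N_0$ and let $\mathbf T$ be invertible. For every Borel probability law $\nu$ on $\mathbb D_\rho$ and every starting atom, there is a regular $\mathbf y$ such that, for every schedule,

$$
\liminf_{k\to\infty} n_k^{1/2}h_k>0\qquad\text{almost surely.}
$$

*Proof:* See Appendix A-C.

## VI. Examples With Two Contacts

With two contacts, the constant in Theorem 5 is explicit.

*Proposition 8:* Let the data be regular with $r=2$. Put $\ell=\lambda_1\lambda_2\|\mathbf b_1-\mathbf b_2\|$, and put $A_i=\kappa_i\lambda_i^{-\beta}$ whenever $\beta_i=\beta$. If $\beta_1=\beta_2$, then

$$
\Lambda=\frac1{\ell^2}\int_0^1\Big(\frac1{A_1z^\beta}+\frac1{A_2(1-z)^\beta}\Big)^{-1}dz . \tag{5}
$$

If $\beta_1>\beta_2$, then

$$
\Lambda=\frac{\beta_2+2}{\beta_2+1}\cdot\frac{A_1}{(\beta+2)\ell^2}. \tag{6}
$$

*Proof:* See Appendix A-E.

For example, take the fourth-order plants of Proposition 2 with uniform sampling, and label the boundary contact $1$. From any start other than the two contact atoms, almost surely

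$$
h_k\sim\Big(\frac{7\ell^2}{3A_1mk}\Big)^{2/5}.
$$

## VII. Conclusion and Future Work

For regular data and a start outside the contact atoms, the error of fixed-batch random pole sampling has a deterministic leading term. A single optimal pole on the boundary lowers the exponent of uniform sampling from $1/2$ to $2/5$, and spherical sampling removes this loss. For data that are not regular, including single-atom optima, we have proved only the upper bound of Theorem 3. Adaptive sampling laws and variants that reweight earlier atoms are left for future work.

## Appendix A. Proofs

### A. Proof of Theorem 3

Constants in this subsection are absolute. Put $L=2R^2$ and $\epsilon_k=h_k/L\le1$. By convexity, the largest gap over all atoms is at least $h_k$. On a branch attaining it, write the gap as $G(z)$, where $z=p/\rho$, and let $z^*$ be a maximizer. The gradient and Hessian of $G$ have norm at most $L$. The gradient at $z^*$ is zero if $|z^*|<1$, and is a nonnegative multiple of $z^*$ otherwise. Hence

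$$
G(z^*)-G(z)\le
\begin{cases}L|z-z^*|^2,&|z^*|<1,\\ 2L(1-\langle z,z^*\rangle),&|z^*|=1.\end{cases}
$$

For $t\le1$, the right side is at most $Lt$ with probability at least $t^b/9$, as follows.

- For the uniform law, the first set contains a disc of radius $\sqrt t/2$ inside the unit disc. The second is a circular segment of height $t/2$, whose area is at least $(t/2)^{3/2}$.
- For the spherical law, both expressions are at most $L\|Z-Z^*\|^2$, where $Z^*$ is a lift of $z^*$. The cap $\|Z-Z^*\|^2\le t$ has probability $t/4$.

Fix $\eta\le1$. While $\epsilon_j>\eta$, the selected gap is therefore at least $h_j/2$ with conditional probability at least $c\min(1,m_j\eta^b)$. On that event, the trial step $\gamma=\epsilon_j/4$ gives $\epsilon_{j+1}\le\epsilon_j-\epsilon_j^2/16$. So $1/\epsilon_j$ grows by at least $1/16$.

It follows that $\mathbf P(\epsilon_k>\eta)\le\mathbf P(S\le16/\eta)$, where $S$ is a sum of independent Bernoulli variables with $\mathbf ES=c\Psi_k(\eta)/\eta$. With $C_0=32/c$, Chebyshev's inequality gives

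$$
\Psi_k(\eta)\ge C_0\quad\Longrightarrow\quad\mathbf P(\epsilon_k>\eta)\le\eta/8 . \tag{7}
$$

Take $\eta=C_0\eta_k(b)$; if this exceeds one, there is nothing to prove. We obtain $\mathbf E\epsilon_k\le2C_0\eta_k(b)$. Since $h_k$ is nonincreasing and $\eta_k(b)\to0$, almost sure convergence follows. ∎

### B. Two Deterministic Lemmas

In Subsections B–E, the data are regular. Put $\mathbf v_i=\mathbf b_i-\mathbf x^*$ and $F=\operatorname{span}\{\mathbf v_i\}$. Up to scaling, $\sum\lambda_i\mathbf v_i=0$ is the only linear relation among these vectors. Every proper subfamily is therefore independent.

For an iterate $\mathbf x$ with error $h$, write $\mathbf e=\mathbf x-\mathbf x^*=\mathbf u+\mathbf e^\perp$, where $\mathbf u=P_F\mathbf e$ is the orthogonal projection onto $F$. Primes denote values after one step. For an atom of class $i$, direct expansion gives

$$
g(\mathbf a)=g(\mathbf b_i)-D(\mathbf a)-\langle\mathbf e,\xi\rangle,\qquad 
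g(\mathbf b_i)=h+\tfrac12\|\mathbf e\|^2-\langle\mathbf u,\mathbf v_i\rangle. \tag{8}
$$

By (2) and (3), $|\langle\mathbf e,\xi\rangle|\le C\sqrt{hD(\mathbf a)}\le D(\mathbf a)/2+Ch$. Thus

$$
g(\mathbf a)\ge0\ \Longrightarrow\ \langle\mathbf u,\mathbf v_i\rangle\le Ch\ \text{ and }\ g(\mathbf a)+D(\mathbf a)\le C(h+\|\mathbf u\|). \tag{9}
$$

Since $\mathbf x^*$ is not an atom, $\|\mathbf a-\mathbf x\|\ge c$ when $h$ is small. The line search then gives

$$
\gamma=\frac{g(\mathbf a)_+}{\|\mathbf a-\mathbf x\|^2},\qquad h-h'=\tfrac12\gamma^2\|\mathbf a-\mathbf x\|^2,\qquad \mathbf u'=\mathbf u+\gamma\big(\mathbf v_i+P_F(\xi-\mathbf e)\big). \tag{10}
$$

If $\gamma>0$, the gap of $\mathbf a$ at $\mathbf x'$ is zero, so (9) yields

$$
\langle\mathbf u',\mathbf v_i\rangle\le Ch. \tag{11}
$$

*Lemma 9:* There are $\delta,C>0$ with the following property. Suppose a finite or infinite sequence in $F$ satisfies

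$$
\mathbf u_{j+1}=\mathbf u_j+\gamma_j(\mathbf v_{i_j}+\mathbf r_j),\quad\gamma_j>0,\quad\|\mathbf r_j\|\le\delta,\quad\langle\mathbf u_{j+1},\mathbf v_{i_j}\rangle\le\delta\|\mathbf u_j\|.
$$

Then $\sum\gamma_j\le C\|\mathbf u_0\|$.

*Proof:* For small $\delta$, the last inequality gives $\gamma_j\le C\|\mathbf u_j\|$. Normalize $\|\mathbf u_0\|=1$, and let $J$ be the first index, if any, with $\sum_{j<J}\gamma_j\ge1$. This sum and the norms up to $J$ are bounded by a constant. It suffices to show that $\|\mathbf u_J\|\le1-\delta$ when $\delta$ is small enough. Rescaling and summing a geometric series then proves the lemma.

Otherwise, take counterexamples with $\delta\to0$ and $\mathbf u_0\to\bar{\mathbf u}$. For $j<J$,

$$
\|\mathbf u_{j+1}\|^2-\|\mathbf u_j\|^2=-2\gamma_j|\langle\mathbf u_{j+1},\mathbf v_{i_j}\rangle|-\|\mathbf u_{j+1}-\mathbf u_j\|^2+O(\delta\gamma_j).
$$

Summing shows that $\sum_{j<J}\gamma_j|\langle\mathbf u_{j+1},\mathbf v_{i_j}\rangle|\to0$, that $\max_{j<J}\gamma_j\to0$, and that $\|\mathbf u_j\|\to1$ uniformly for $j\le J$.

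The set $\mathcal Z=\{i:\langle\bar{\mathbf u},\mathbf v_i\rangle=0\}$ is a proper subset of the contacts. Fix a small $\sigma\in(0,1)$, and let $I$ be the first index with $\sum_{j<I}\gamma_j\ge\sigma$. Up to $I$, the sequence stays near $\bar{\mathbf u}$, so $|\langle\mathbf u_j,\mathbf v_i\rangle|$ is bounded below for $i\notin\mathcal Z$. The steps with $i_j\notin\mathcal Z$ thus have total size $o(1)$. Along a subsequence,

$$
\mathbf u_I\to\bar{\mathbf u}+\sum_{i\in\mathcal Z}\Gamma_i\mathbf v_i,\qquad\Gamma_i\ge0,\quad\sum_{i\in\mathcal Z}\Gamma_i=\sigma .
$$

The added vector is orthogonal to $\bar{\mathbf u}$, and it is nonzero by independence. The limit has norm greater than one, a contradiction. ∎

*Lemma 10:* There are $M\ge\max_i1/\lambda_i$ and $c>0$ with the following property. Consider any sequence of line-search steps toward atoms $\mathbf a_k$, started at an atom $\mathbf x_0$. Assume that $h_k\to0$ and that some contact atom differs from $\mathbf x_0$ and from every $\mathbf a_k$. Then $h_k>0$ for all $k$, $\sum\gamma_k=\infty$, and:

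1) For all large $k$, we have $\|\mathbf u_k\|\le Mh_k$ and $\gamma_k\le Mh_k$, and every atom with positive gap has depth at most $Mh_k$.
2) For all small $\eta$ and each $i$, at least $c/\eta$ of the steps with $\eta<h_k\le2\eta$ are nonzero moves toward class $i$ atoms of depth at most $2M\eta$.

*Proof:* If $D(\mathbf x_k)=0$, then $\mathbf x_k$ lies in the convex hull of the other $r-1$ contact atoms. That hull is at positive distance from $\mathbf x^*$. Hence $D(\mathbf x_k)>0$ for large $k$, and $h_k>0$ always. Also $\gamma_k\to0$ by (10), $D(\mathbf x_k)\to0$, and $D(\mathbf x_{k+1})\ge(1-\gamma_k)D(\mathbf x_k)$. Therefore $\sum\gamma_k=\infty$.

By (9)–(11), there is a constant $M_0$ such that Lemma 9 applies to the nonzero steps of any late stretch on which $\|\mathbf u_j\|\ge M_0h_j$. Since $\sum\gamma_k=\infty$, no such stretch is infinite.

Given a large $l$, let $k<l$ be the last index with $\|\mathbf u_k\|<M_0h_k$. By (9) and (10), $\gamma_k$ and $\|\mathbf u_{k+1}\|$ are at most $Ch_k$. Lemma 9 then gives $\sum_{k\le j<l}\gamma_j\le Ch_k$. Consequently, $\|\mathbf u_l\|\le Ch_k$ and $h_l\ge h_k-Ch_k^2\ge h_k/2$. Together with (9), this proves part 1.

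For part 2, let $\Gamma_i$ be the total size of the class $i$ steps with $\eta<h_k\le2\eta$, and put $\Gamma=\sum\Gamma_i$. Since $h_k-h_{k+1}\le Ch_k^2$, the error falls by at least $\eta/2$ over these steps. Each step lowers it by at most $C\eta\gamma_k$, so $\Gamma\ge c$. Summing the last equation in (10) gives

$$
\sum\Gamma_i\mathbf v_i=O(\eta)+O(\sqrt\eta\,\Gamma).
$$

Hence $\Gamma_i/\Gamma\to\lambda_i$, and $\Gamma_i\ge c$ for small $\eta$. Each step has size at most $2M\eta$, which proves part 2. ∎

### C. Proofs of Theorems 4 and 7

Use $b=\beta$ in (4).

*Upper bound.* By (8), $\sum\lambda_ig(\mathbf b_i)\ge h$, so $g(\mathbf b_i)\ge h$ for some $i$. Every class $i$ atom of depth at most $ch$ then has gap at least $h/2$. By (3), the argument for (7) applies with $b=\beta$ and a data-dependent $C_0$.

For each dyadic $\eta$, apply (7) at the first $k$ with $\Psi_k(\eta)\ge C_0$. The failure probabilities are summable. The Borel–Cantelli lemma and monotonicity give $\epsilon_k\le2C_0\eta_k(\beta)$ for all large $k$.

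*Lower bound.* Choose $i$ with $\beta_i=\beta$. Almost surely $\mathbf b_i$ is never drawn and $h_k\to0$, so Lemma 10 applies. Let $X_k(\eta)$ count the iterations $j<k$ whose batch meets $U_i(2M\eta)$. For small $\eta$, the lemma shows that $h_k\le\eta$ forces $X_k(\eta)\ge c/\eta$.

The variable $X_k(\eta)$ is a sum of independent Bernoulli variables, with mean at most $C\Psi_k(\eta)/\eta$. Choose $c_0\le1$ with $Cc_0\le c/2$, and consider the last $k$ with $\Psi_k(\eta)\le c_0$. At that $k$, Chebyshev's inequality gives $\mathbf P(X_k(\eta)\ge c/\eta)=O(\eta)$. Almost surely, for all small dyadic $\eta$, it follows that

$$
\Psi_k(\eta)\le c_0\quad\Longrightarrow\quad h_k>\eta .
$$

Since $\Psi_k(c_0\eta_k(\beta))\le c_0$, we get $h_k\ge c_0\eta_k(\beta)/2$ for all large $k$. This proves Theorem 4.

*Arbitrary laws.* A finite measure has a finite derivative with respect to Lebesgue measure almost everywhere. We can therefore choose $p_1\in\mathcal O$ such that the discs of radius $\delta$ about $p_1$ and $\bar p_1$ have $\nu$-mass $O(\delta^2)$. We can also require $\tau\mathbf T\mathbf a^c(p_1)\ne\mathbf x_0$.

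Take $\mathbf y$ from part 3 of Proposition 2. Then $\nu(U_1(t))=O(t)$. On the event $h_k\to0$, the lower-bound argument above gives $h_k\ge c\eta_k(1)\ge cn_k^{-1/2}$ for large $k$. Off that event, $h_k$ has a positive limit. This proves Theorem 7. ∎

### D. Proof of Theorem 5

Here $c$ and $C$ may depend on $m$, but $M$ does not. Fix a small $\epsilon_0$. Call an iterate *good* if $0<h\le\epsilon_0$, $\|\mathbf u\|\le Mh$, and every atom with positive gap has depth at most $Mh$. Almost surely, all late iterates are good. At a good iterate, $\gamma\le Ch$.

**Step 1: The error is asymptotically all depth.** By (3) and convexity, $\|\mathbf e^\perp\|^2\le CD(\mathbf x)$ on $\mathcal K$. Hence $D(\mathbf x)\asymp h$ at good iterates. Put $W=\|\mathbf e^\perp\|^2/D(\mathbf x)$. A step replaces $\mathbf e^\perp$ by $(1-\gamma)\mathbf e^\perp+\gamma(I-P_F)\xi$, while $D(\mathbf x')\ge(1-\gamma)D(\mathbf x)$. Thus

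$$
W'\le(1-\gamma)W+V+C\gamma^2,\qquad V=\frac{2\gamma\langle\mathbf e^\perp,\xi\rangle}{D(\mathbf x)},\qquad|V|\le C\gamma . \tag{12}
$$

We claim that, conditionally on a good iterate,

$$
\mathbf EV\le C_1\sqrt h\;\mathbf E\gamma . \tag{13}
$$

Fix $t_1$ so small that the sets $U_i(t_1)$ are disjoint. For $p\in U_i(t_1)$, consider its class $i$ atom, of depth $D$, and put

$$
s=g(\mathbf b_i),\qquad\vartheta=\langle\mathbf e,\xi\rangle,\qquad G=(s-D-\vartheta)_+,\qquad H=G\vartheta/\|\mathbf v_i\|^2 .
$$

For other poles, put $G=H=0$. Note that $s\le Ch$, and that $|\vartheta|\le Ch$ whenever $G>0$.

If the selected atom comes from the pole $p$, then (10) gives

$$
\gamma\langle\mathbf e^\perp,\xi\rangle=H(p)+O(h^{3/2}\gamma).
$$

If a constant atom is selected, the left side is zero.

For a pole $p$ of the batch, let $G^\circ$ be the positive part of the best gap among the constant atoms and the other poles. It is independent of $p$ and at most $C\gamma$. If $p$ is not selected, then $G(p)\le G^\circ$. Since $\mathbf P(G(p)>0)=O(h)$, the sum of $|H|$ over unselected poles has mean $O(h^2)\mathbf E\gamma$. It therefore suffices to prove that $\int H\,d\nu\le Ch^{3/2}\mathbf E\gamma$.

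Monotonicity of $t\mapsto t_+$ gives $G\vartheta\le(s-D)_+\vartheta$. If $s\le0$, the integral over $U_i(t_1)$ is nonpositive. If $s>0$, then (3) gives

$$
\int_{U_i(t_1)}G\vartheta\,d\nu\le\int_0^s\!\!\int_{U_i(t)}\vartheta\,d\nu\,dt\le C\sqrt h\,s^{\beta_i+2}
$$

and

$$
C\,\mathbf E\gamma\ge\int_{U_i(t_1)}G\,d\nu\ge\int_{U_i(s)}(s-D-\vartheta)\,d\nu\ge(c-C\sqrt h)\,s^{\beta_i+1}.
$$

Since $s\le Ch$, these inequalities prove (13).

At good iterates, let $\mu_k$ be $V_k-C_1\sqrt{h_k}\gamma_k$ minus its conditional mean. At other iterates, set $\mu_k=0$. By (10), $\mathbf E\mu_k^2\le C\,\mathbf E(h_k-h_{k+1})$. The martingale $\sum\mu_k$ is bounded in $L^2$ and converges almost surely.

By (12) and (13), $\widetilde W_k=W_k+\sum_{j\ge k}\mu_j$ eventually satisfies

$$
\widetilde W_{k+1}\le(1-\gamma_k)\widetilde W_k+o(1)\gamma_k .
$$

As $\sum\gamma_k=\infty$, we get $W_k\to0$. Thus $\|\mathbf e_k\|^2=o(h_k)$ almost surely.

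**Step 2: An ideal process.** Call contact $i$ *slow* if $\beta_i=\beta$, and *fast* if $0<\beta_i<\beta$. Let $\kappa$ be the sum of $\kappa_i$ over the slow contacts. Let $\Pi_{i,t}$ be the projection of $F$ onto the half-space $\{\mathbf z:\langle\mathbf z,\mathbf v_i\rangle\ge1-t\}$.

A *slow mark* is a random pair $(i,t)$. Its index $i$ is slow and has probability proportional to $\kappa_i$. Independently, $t\in[0,M]$ has distribution function $(t/M)^\beta$. A *fast mark* is defined in the same way, with $i$ fast and $t$ uniform.

An *ideal round* first applies the projections of infinitely many independent fast marks, if fast contacts exist. It then applies the projection of one slow mark. If there is a constant contact $i_0$, we insert $\Pi_{i_0,0}$ before each of these projections.

Let $\mathcal J$ be the set of contacts that are not slow. By independence, there is $\mathbf d\in F$ with $\langle\mathbf d,\mathbf v_i\rangle=1$ for all $i\in\mathcal J$. Projections with $i\in\mathcal J$ fix $\mathbf d$, so they do not increase the distance to it. A move $\gamma\mathbf v_i$ raises $\langle\mathbf d,\mathbf z\rangle$ by $\gamma$. The fast phase therefore has finite length. Its limit almost surely satisfies $\langle\mathbf z,\mathbf v_i\rangle\ge1$ for all $i\in\mathcal J$, because each such $i$ recurs with arbitrarily small $t$.

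Let $Q_n(\mathbf z)$ be half the sum of the squared moves in $n$ independent rounds started at $\mathbf z$. It is bounded for fixed $n$ and bounded $\mathbf z$. Every projection onto a closed convex set satisfies

$$
\|\Pi\mathbf z-\Pi\tilde{\mathbf z}\|^2+\|(\Pi\mathbf z-\mathbf z)-(\Pi\tilde{\mathbf z}-\tilde{\mathbf z})\|^2\le\|\mathbf z-\tilde{\mathbf z}\|^2 .
$$

Sum this along two trajectories with the same marks. The triangle inequality in $\ell_2$ gives

$$
\big|\sqrt{Q_n(\mathbf z)}-\sqrt{Q_n(\tilde{\mathbf z})}\big|\le\|\mathbf z-\tilde{\mathbf z}\|/\sqrt2 . \tag{14}
$$

**Step 3: Comparison with the algorithm.** From now on, good iterates must also satisfy $\|\mathbf e\|^2\le\epsilon_0h$. By Step 1, all late iterates are still good. In this step, estimates hold as long as the iterates stay good, and $o(1)$ tends to zero uniformly as $\epsilon_0\to0$.

Put $\mathbf z=\mathbf u/h$ and $\hat\gamma=\gamma/h$. For a step toward a class $i$ atom of depth $th$, with $t\le M$, equations (8) and (10) give

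$$
\begin{gathered}
\hat\gamma=\frac{(1-t-\langle\mathbf z,\mathbf v_i\rangle)_+}{\|\mathbf v_i\|^2}+o(1),\qquad\mathbf z'=\mathbf z+\hat\gamma(\mathbf v_i+o(1)),\\
\frac1{h'}-\frac1h=\big(\tfrac12+o(1)\big)\hat\gamma^2\|\mathbf v_i\|^2 .
\end{gathered} \tag{15}
$$

Up to $o(1)$, the step applies $\Pi_{i,t}$ and raises $1/h$ by half the squared move.

We also need to control long runs of steps toward classes in $\mathcal J$. Let such a run go from $\bar{\mathbf z}$ to $\mathbf z$, and put $\Gamma=\sum\hat\gamma$. By (15), $\Gamma/2\le\langle\mathbf d,\mathbf z-\bar{\mathbf z}\rangle$, so $\Gamma\le C$.

Suppose in addition that $\langle\bar{\mathbf z},\mathbf v_i\rangle\ge1-\delta$ for all $i\in\mathcal J$. Each nonzero step ends with zero gap, hence with $\langle\mathbf z'-\bar{\mathbf z},\mathbf v_i\rangle\le\delta+o(1)$. Summing the changes of $\|\mathbf z-\bar{\mathbf z}\|^2$ gives $\|\mathbf z-\bar{\mathbf z}\|^2\le2\Gamma(\delta+o(1))$. Therefore

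$$
\Gamma\le C\delta+o(1). \tag{16}
$$

Call a drawn pole in $U_i(Mh_k)$ an *offer*. Its mark is $(i,D/h_k)$, where $D$ is the depth of its class $i$ atom. A *round* of the algorithm ends with each iteration that contains a slow offer. Since $\Gamma\le C$, one round raises $1/h$ by at most $C$.

Fix integers $n$ and $K$, and condition on the past at the start of a block of $n$ rounds. During the block, $h$ changes by a factor $1+o(1)$. Per iteration, a slow offer has probability of order $h^\beta$. If fast contacts exist, a fast offer has probability of order $h\gg h^\beta$. With probability $1-o(1)$, either an iterate fails to be good or every round of the block has the following properties.

- If fast contacts exist, at least $K$ fast offers precede the slow offer.
- The first $K$ fast offers and the slow offer are each alone in their iteration. Each is immediately preceded, within the round, by an iteration without offers.
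- The marks of these offers agree, up to $o(1)$ in $t$, with the corresponding marks of an independent ideal round.

For the second property, a round has $O(h^{1-\beta})$ iterations with offers on average. The chance that the slow offer collides with or directly follows another offer is thus $O(h)$. For the first $K$ fast offers, the chance is $O(Kh)$. For the third property, (3) shows that the conditional laws of the marks converge to the ideal laws. We generate actual and ideal marks from the same independent uniform variables.

In an iteration without offers, only a constant contact can have positive gap, and after that iteration its gap is nonpositive. Each listed offer is therefore selected whenever its gap is positive. By (15), the algorithm follows the ideal projections through the first $K$ fast offers.

Given $\delta>0$, take $K$ so large that, with probability at least $1-\delta$, the ideal fast phase is within $\delta$ of its limit after $K$ marks. This can be required simultaneously for all starting points of norm at most $M$, by nonexpansiveness and a finite net. The rest of the ideal fast phase then has length $O(\delta)$. By (16), the rest of the actual run has length $O(\delta)+o(1)$. The slow step again follows (15), and by nonexpansiveness the errors add over the $n$ rounds.

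Let $Y$ be the increase of $1/h$ over the block. Fix a small $\varepsilon>0$, and choose $\delta$, $K$, and $\epsilon_0$ in that order. Except with conditional probability at most $\varepsilon$, the block either contains an iterate that is not good or satisfies $|Y-Q_n(\mathbf z)|\le\varepsilon$. Here $\mathbf z$ is its initial state, so $\|\mathbf z\|\le M$. In the latter case, (14) gives

$$
\big|\sqrt Y-\sqrt{Q_n(0)}\big|\le M . \tag{17}
$$

The copies of $Q_n(0)$ for successive blocks are independent and identically distributed.

**Step 4: The limit.** Let $J_k$ be the number of rounds completed before iteration $k$, and put $S_k=\sum_{j<k}h_j^\beta$. Lévy's extension of the Borel–Cantelli lemma [12, Sec. 12.15] states that a count of adapted events is almost surely asymptotic to the sum of their conditional probabilities whenever that sum diverges. By (3) and Theorem 4, it gives

$$
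J_k\sim m\kappa M^\beta S_k\asymp k^{1/(1+\beta)}\asymp1/h_k . \tag{18}
$$

By the strong law for bounded martingale differences, the blocks that violate (17) have upper density at most $\varepsilon$. On all late blocks, $Y$ and $Q_n(0)$ are bounded by a constant depending on $n$ but not on $\varepsilon$. Apply the strong law to $Q_n(0)$ and the triangle inequality in $\ell_2$, and let $\varepsilon\to0$. Almost surely, every limit point of $(h_kJ_k)^{-1/2}$ lies within $M/\sqrt n$ of $(\mathbf EQ_n(0)/n)^{1/2}$.

This holds for every $n$. Hence

$$
\frac1{h_kJ_k}\to\bar Q\doteq\lim_{n\to\infty}\frac{\mathbf EQ_n(0)}n ,
$$

and $0<\bar Q<\infty$ by (18). The ideal process, and so $\bar Q$, does not depend on $m$ or $\mathbf x_0$.

Put $B=m\kappa M^\beta\bar Q$. Then $1/h_k\sim BS_k$, so $S_{k+1}-S_k\sim(BS_k)^{-\beta}$. Summing gives $S_k^{1+\beta}\sim(1+\beta)B^{-\beta}k$, and thus $h_k^{-(1+\beta)}\sim(1+\beta)Bk$. The theorem follows with

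$$
\Lambda=(1+\beta)\kappa M^\beta\bar Q . \tag{19}
$$

∎

### E. Proof of Proposition 8

Use the coordinate $\chi=\lambda_1(1-\langle\mathbf z,\mathbf v_1\rangle)$ on the line $F$. A change $\Delta\chi$ is a move of length $|\Delta\chi|/\ell$. The projections become

$$
\Pi_{1,t}:\ \chi\mapsto\min(\chi,\lambda_1t),\qquad\Pi_{2,t}:\ \chi\mapsto\max(\chi,1-\lambda_2t).
$$

Both preserve $[0,1]$. Recall that $\lambda_iM\ge1$.

Suppose $\beta_1=\beta_2$. From above a level $z\in[0,1]$, a round crosses it downward with probability $A_1z^\beta/(\kappa M^\beta)$. From below, it crosses upward with probability $A_2(1-z)^\beta/(\kappa M^\beta)$. The distribution function

$$
\Phi(z)=\frac{A_1z^\beta}{A_1z^\beta+A_2(1-z)^\beta}
$$

is therefore stationary. By (14), $\bar Q$ is the mean of $Q_1$ under $\Phi$. Integrating the squared jumps and using (19) gives

$$
\Lambda=\frac{\mathbf E_\Phi[A_1\chi^{\beta+2}+A_2(1-\chi)^{\beta+2}]}{(\beta+2)\ell^2}
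=\frac1{\ell^2}\int_0^1\big[A_1z^{\beta+1}(1-\Phi)+A_2(1-z)^{\beta+1}\Phi\big]dz .
$$

This simplifies to (5).

Suppose $\beta_1>\beta_2$. Then $\chi=1$ before each slow projection, and the slow moves contribute $A_1/((\beta+2)\ell^2)$ to $\Lambda$. If $\beta_2=0$, the return to $1$ is a single move of the same length, which doubles this amount. If $\beta_2=1$, each nonzero return move multiplies $1-\chi$ by an independent uniform variable $U$. The expected sum of the squared return moves is then the squared slow move times $\mathbf E(1-U)^2/(1-\mathbf EU^2)=1/2$. Both cases give (6). ∎

### F. Proof of Proposition 2

*Part 1.* The optimum depends continuously on $\mathbf y$, so the depth on each branch varies continuously in $C^2$. Each nondegenerate minimum persists as a unique nearby minimum of the same kind, and a real one stays real by symmetry. The new contacts are among these minima and the old constant contact, if any. Since the $\mathbf b_i$ are affinely independent and all $\lambda_i>0$, the new optimum needs all $r$ of them with positive weights.

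*Part 2.* Finitely many contacts imply $\mathbf y\notin\mathcal K$. Write $\mathbf T^T(\mathbf y-\mathbf x^*)=\mu\mathbf q$, where $\mu>0$ and $\langle\mathbf y-\mathbf x^*,\mathbf x^*\rangle=\mu\tau$. Let $\mathbf q=[q_{-1},q_0,\dots,q_{N-2}]^T$ and $q(p)=\sum_{j\ge0}q_jp^j$. The depths on the branches are $\mu\tau$ times

$$
1\mp\frac{\Re q(p)}{w_c(p)},\qquad1\mp\frac{\Im q(p)/\Im p}{w_s(p)},\qquad1\mp q_{-1}. \tag{20}
$$

Split the upper half-disc into its interior, the open semicircle, the open diameter, and the points $\pm\rho$. Fix the branch and stratum of each contact; there are finitely many choices. Let $d$ be the total dimension of the chosen strata. Vanishing of the depth and its stationarity along the strata impose $r+d$ affine conditions on $\mathbf q$.

Since $6r\le N-1$, Hermite interpolation lets us prescribe $q,q',q''$ freely at the nonreal contact poles, and $q,\dots,q'''$ at the real ones. Near the real axis,

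$$
\Re q(x+\mathrm is)=q(x)-\tfrac12s^2q''(x)+O(s^4),\qquad\frac{\Im q(x+\mathrm is)}s=q'(x)-\tfrac16s^2q'''(x)+O(s^4).
$$

It follows that the $r+d$ conditions are independent, and so are the contact atoms.

The conditions leave free the radial derivative at a boundary contact. They also leave free the highest derivative of $q$ entering the Hessian, which is $q'''$ for a real sine contact and $q''$ otherwise. The Hessian determinant is a nonconstant polynomial in that derivative, and so is the second derivative along the circle. Each degeneracy is thus a null subset of the admissible $\mathbf q$.

The poles, $\mathbf q$, $\mu$, and weights with $\sum\lambda_i=1$ range over a smooth manifold of dimension

$$
d+(N-r-d)+1+(r-1)=N .
$$

Parameters with a degeneracy or a zero weight form a null subset. Its image under the smooth map $\mathbf y=\sum\lambda_i\mathbf b_i+\mu\mathbf T^{-T}\mathbf q$ is null.

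*Part 3.* We first construct $q$ for the limiting weights as $N\to\infty$. With $\zeta=-p^2$,

$$
w_c^2=\frac1{(1-|\zeta|)^2}-\Big(\Im\frac1{1+\zeta}\Big)^2\ge\frac1{(1-\Re\zeta)^2}+2(\Im\zeta)^2 . \tag{21}
$$

For $\Re\zeta\ge0$, this follows from $|1+\zeta|\ge1$ and $(1-|\zeta|)^{-2}-(1-\Re\zeta)^{-2}\ge3(\Im\zeta)^2$. For $\Re\zeta<0$, it follows from $w_c^2\ge1+2|\zeta|$, which holds because $|\Im(1+\zeta)^{-1}|\le|\zeta|/(1-|\zeta|)$.

Fix $0<t_0<\min(\rho^2,(1-\rho)/2)$, and set

$$
\hat q=\frac{1-2t_0+\zeta}{(1-t_0)^2},\qquad\Delta=w_c-\Re\hat q,\qquad\omega=\frac{\rho^2+\zeta}{2\rho^2}.
$$

Then $\Re\hat q>0$, and $\hat q$ is the tangent to $1/(1-\zeta)$ at $t_0$. By (21), $\Delta\ge c|\zeta-t_0|^2$, and $\Delta=0$ at $\zeta=t_0$. Also $|\omega|\le1$, with equality only at $p=\pm\mathrm i\rho$. Near $\mathrm i\rho$,

$$
1-|\omega|\asymp(\rho-|p|)+(\arg p-\pi/2)^2 .
$$

The ratio $\Delta/|\zeta-t_0|^2$ is bounded below, smooth near $\mathrm i\rho$, and symmetric about the imaginary axis. If $\theta$ is its value at $\mathrm i\rho$, the ratio is therefore at least $\theta e^{-C(1-|\omega|)}$. This is at least $\theta|\omega|^{l-1}$ for every large integer $l$. Put

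$$
q=\hat q+\tilde q,\qquad\tilde q=\theta(\zeta-t_0)^2\omega^l .
$$

Then $|\tilde q|\le\Delta|\omega|$, so

$$
w_c-\Re q\ge\Delta(1-|\omega|),\qquad w_c+\Re q\ge2\Re\hat q>0 .
$$

The function $w_c-\Re q$ vanishes exactly at $\pm\mathrm i\sqrt{t_0}$ and $\pm\mathrm i\rho$, and these minima are nondegenerate.

For the sine branches, note that

$$
|\Im\hat q/\Im p|=2|\Re p|/(1-t_0)^2<2\le w_s .
$$

This term vanishes at $\pm\mathrm i\rho$. At those points, $\Delta/\rho\le\rho/(1-\rho^2)<2/(1-\rho^4)=w_s$. Hence $|\Im q/\Im p|<w_s$ on a set $\{|\Im p|>\rho-\delta\}$, with $\delta$ independent of $l$. On the complementary convex set, $\tilde q'\to0$ uniformly as $l\to\infty$, so $\Im\tilde q/\Im p\to0$ there too. Fix $l$ so that $|\Im q/\Im p|<w_s$ on the whole disc.

The finite-horizon weights converge to these weights in $C^2$. Let $N$ be large and $p_1$ close to $\mathrm i\sqrt{t_0}$. By Hermite interpolation, add to $q$ a real polynomial of degree at most seven so that $w_c-\Re q$ has zero value and gradient at $p_1$ and keeps its former value and gradient at $\mathrm i\rho$. This correction tends to zero as $N\to\infty$ and $p_1\to\mathrm i\sqrt{t_0}$. The nondegeneracy and the strict inequalities therefore persist.

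Finally, take $N\ge\deg q+2$, $q_{-1}=0$, and $\mathbf y=\mathbf x^*+\mu\mathbf T^{-T}\mathbf q$ with any $\mu>0$. The depths (20) are nonnegative, so $\mathbf x^*$ solves (1). They vanish only at the two prescribed contacts, and the data are regular. ∎
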